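# Agglomerative Bregman Clustering without Inversions

Claude

*Autonomous unpublished manuscript*

## Abstract

This manuscript determines which convex functions yield a merge cost with the order properties of Ward's method. With no smoothness assumption, the cost is free of inversions if and only if it is reducible, and this happens exactly when it is a weighted Ward cost, a spherical $k$-means cost, or essentially one-dimensional. Among exponential families with two or more parameters, exactly three kinds qualify. For every convex function, inversions are bounded by a factor of two, and smoothed Gaussians show this factor is sharp.

## 1. Introduction

Given $m$ points and a cluster cost $\phi$, the procedure of Ward (1963) begins with singletons and repeatedly joins the two clusters minimizing

$$\Delta(A,B):=\phi(A\cup B)-\phi(A)-\phi(B).$$

The classical choice of $\phi$ is the sum of squared errors. Telgarsky & Dasgupta (2012) built $\phi$ from the Bregman divergence of a convex function $f$, which lets any exponential family serve as the cluster model. Their algorithm is called AGGLOMERATE.

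The question here is which choices of $f$ retain the structure of the classical method.

### 1.1. Inversions and reducibility

Two properties make Ward's trees readable and cheap to build.

**Monotonicity.** Successive merge costs never decrease. They can therefore serve as dendrogram heights, and they define an ultrametric on the data. A decrease is called an *inversion*.

**Reducibility.** If $\Delta(A,B)\le\min\{\Delta(A,C),\Delta(B,C)\}$, then $\Delta(A\cup B,C)\ge\min\{\Delta(A,C),\Delta(B,C)\}$. This condition, due to Bruynooghe (1978), allows mutual nearest neighbors to be merged in any order. The nearest-neighbor chain algorithm then builds the tree with $\mathcal O(m^2)$ cost evaluations while storing $\mathcal O(m)$ clusters (Murtagh, 1983; Müllner, 2011).

### 1.2. Contribution

Section 2 expresses both properties as inequalities on three vectors. Section 3 gives the main result, Theorem 3.2, which classifies all convex solutions of either inequality. For strictly convex $f$ in dimension at least two, the solutions are, up to an affine term,

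$$f(x)=\frac{|Ax+b|^2}{\ell(x)}\quad(\ell\text{ affine and positive}),\qquad\qquad f(x)=|Ax+b|.$$

The first is Ward's method with weights, and the second is spherical $k$-means. Since the theorem allows nondifferentiable and degenerate $f$, it also covers merge costs obtained by fitting a center under an arbitrary loss.

Section 4 lists the exponential families that qualify. Section 5 shows that smoothing does not repair the usual models, and gives the sharp bound on the size of an inversion. Section 6 shows that, for differentiable strictly convex $f$, the same classification decides whether merging mutual nearest neighbors is exact. These are worst-case statements; they do not address how often inversions occur on typical data.

Proofs are in the appendices.

### 1.3. Related work

The closest work is that of Lee & Choi (2015). They derived the Bregman merge cost as a limit of Bayesian hierarchical clustering and investigated its reducibility in order to apply nearest-neighbor chains. They noted that it can fail, proved it for the quadratic approximation of the cost, and counted failures in 100,000 random trials: none for Poisson clusters, 87 for multinomials, and 48 for Gaussians. Theorem 4.1 explains why the first count is zero and why failures exist in the other two cases.

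Monotonicity within the family of update rules of Lance & Williams (1967) was studied by Milligan (1979) and characterized by Batagelj (1981). General Bregman costs lie outside that family. Großwendt et al. (2019) use monotonicity in their analysis of Ward's method, and note that it fails for the $k$-median analog. The spherical objective is due to Dhillon & Modha (2001) and was used agglomeratively by Zhao & Karypis (2002); its reducibility appears to be new.

The proof borrows from three areas. The integration in Lemma B.4 is a form of the Pick–Berwald characterization of quadrics (Nomizu & Sasaki, 1994), reproved at the regularity needed here. Lemmas B.1 and B.2 follow the improvement-of-flatness scheme of elliptic regularity (Campanato, 1964; Caffarelli, 1989; Savin, 2007). The area estimate ending Lemma D.1 is familiar from quasiconformal gradient maps (Kovalev & Maldonado, 2005).

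### 1.4. Notation

Terminology from convex analysis follows Rockafellar (1970). Let $f$ be proper convex and $\Omega:=\mathrm{ri}(\mathrm{dom}(f))$. The affine hull of $\Omega$ is identified with $\mathbb R^n$, so $\Omega$ is open and $f$ is continuous on it. Data are finite multisets in $\Omega$, that is, examples after the statistic map $\tau$ and any smoothing have been applied. The Euclidean norm is $|\cdot|$, and $B_r$ is the open disc of radius $r$ about the origin.

Two facts about convex functions will be used (Evans & Gariepy, 1992, Sections 6.3–6.4). Their distributional second derivatives are signed Radon measures. By Alexandrov's theorem, at almost every point they have a second-order Taylor expansion, whose Hessian is the density of the absolutely continuous part of these measures.

## 2. Merge costs

Write $[x]:=(1,x)\in\mathbb R^{n+1}$. A cluster with size $a$ and mean $x$ is represented by $a[x]$, so that merging is addition. On the cone $V:=\{a[x]:a>0,\ x\in\Omega\}$, the *homogenization* $F(a[x]):=af(x)$ is continuous and sublinear.

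**Definition 2.1.** For $u,v,w\in V$, set

$$\Delta(u,v):=F(u)+F(v)-F(u+v),\qquad J(u,v,w):=F(u)+F(v)+F(w)-F(u+v+w).\qquad\Diamond$$

When $f$ is differentiable on $\Omega$, this $\Delta$ is the merge cost of Telgarsky & Dasgupta (2012, Proposition 3.8). For other $f$, the formula is taken as the definition. Since $J=\Delta(u,v)+\Delta(u+v,w)$, the quantity $J$ is the cost of merging three clusters in any order.

**Definition 2.2.** Let $\Delta_1\le\Delta_2\le\Delta_3$ be the pairwise costs of a triple in $V$. The function $f$ is *monotone* if every triple satisfies

$$J\ge2\Delta_1,\tag{M}$$

and *reducible* if every triple satisfies

$$J\ge\Delta_1+\Delta_2.\qquad\Diamond\tag{R}$$

Condition (R) restates reducibility, and it implies (M). The name of (M) is justified as follows.

**Lemma 2.3.** *AGGLOMERATE has no inversion on any finite multiset in $\Omega$ if and only if $f$ is monotone.*

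Both conditions are preserved by adding an affine function, multiplying by a positive constant, precomposing with an affine map, and taking pointwise limits. It will also be convenient to write

$$D(u;v,w):=\Delta(u,v)+\Delta(u,w)-J=F(u+v+w)-F(u+v)-F(u+w)+F(u).$$

A triple satisfies (R) exactly when $D\le0$ for some labeling of it.

## 3. Classification

**Definition 3.1.** Let $A$ denote a matrix of any size and rank, and $b$ a vector.

- $f$ is of *Ward type* if, up to an affine term, $f(x)=|Ax+b|^2/\ell(x)$ with $\ell$ affine and positive on $\Omega$.
- $f$ is of *spherical type* if, up to an affine term, $f(x)=|Ax+b|$.
- $f$ is *thin* if on every nondegenerate triangle $T\subset\Omega$, one of the following holds: $f$ is affine along some segment from a vertex to the closed opposite side, or $T$ has an interior point from which $f$ is affine along every segment to the boundary. ◇

**Theorem 3.2.** *For every convex $f$, the following are equivalent.*

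1. *$f$ is monotone.*
2. *$f$ is reducible.*
3. *$f$ is of Ward type, of spherical type, or thin.*

**Example 3.3.** Ward type gives Ward's cost for the points $(Ax+b)/\ell(x)$ with weights $\ell(x)$. For spherical type, put $s_C:=\sum_{x\in C}(Ax+b)$. Then

$$\Delta(C_1,C_2)=|s_{C_1}|+|s_{C_2}|-|s_{C_1}+s_{C_2}|,$$

which is the loss in the spherical $k$-means objective. ◇

**Example 3.4.** Every convex function of one variable is thin. More generally, the first alternative in the definition says that one of three clusters merges at no cost with a mixture of the other two. This happens when clusters are summarized by one ordered parameter, such as a median on the line. The second alternative allows the parameter to range over a circle, as with any norm on $\mathbb R^2$. ◇

A thin function is affine on a segment in every triangle. For Bregman divergences in the usual sense (Banerjee et al., 2005), the theorem therefore reads as follows.

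**Corollary 3.5.** *Let $f$ be strictly convex. If $n=1$, then $f$ is reducible. If $n\ge2$, then AGGLOMERATE has an inversion on some input unless $f$ is of Ward or spherical type.*

The hard implication is from 1 to 3. Ward's cost satisfies (M) with equality on equilateral triangles, and a smooth $f$ resembles Ward's cost at small scales. Its cubic Taylor term must therefore contribute nothing on these triangles, which forces the graph of $f$ to lie on a quadric.

No smoothness is available at the outset, however. Appendix B derives it from (M) wherever $f$ is uniformly close to a quadratic on a two-dimensional disc. Appendix C shows that one such disc determines the form of $f$ on all of $\Omega$. Appendix D shows that such a disc exists unless $f$ is thin.

Working without regularity has a further benefit: every center-based cost is covered.

**Corollary 3.6.** *Let $\mathcal X$ be finite, let $\lambda(x,\theta)$ be a real loss, bounded below, with $\theta$ ranging over any nonempty set, and let $\phi(C):=\inf_\theta\sum_{x\in C}\lambda(x,\theta)$. Greedy merging is free of inversions from every starting partition of every multiset in $\mathcal X$ if and only if its merge cost is reducible. This holds exactly when either $f(p):=-\inf_\theta\sum_xp_x\lambda(x,\theta)$ is thin on the probability simplex, or $\phi(C)$ equals, up to a term additive over points,*

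$$-\frac{\big|\sum_{x\in C}y_x\big|^2}{\sum_{x\in C}c_x}\qquad\text{or}\qquad-\Big|\sum_{x\in C}y_x\Big|$$

*for some vectors $y_x$ and weights $c_x\ge0$. In the first expression, $y_x=0$ whenever $c_x=0$, and $0/0:=0$.*

## 4. Exponential families

For an exponential family with log partition function $\psi$, the choice $f=\psi^*$ makes $\Delta$ the drop in maximized log likelihood (Telgarsky & Dasgupta, 2012, Theorem 4.9). This drop does not depend on the representation. Assume then that the representation is minimal, with $\tau$ taking values in $\mathbb R^n$ and $\mathrm{dom}(\psi)$ having nonempty interior. On the open set of means $\mathcal M:=\nabla\psi(\mathrm{int}(\mathrm{dom}(\psi)))$, the function $\psi^*$ is smooth with positive definite Hessian (Brown, 1986).

Below, $W$ is a standard Brownian motion of the appropriate dimension.

**Theorem 4.1.** *If $n=1$, then $\psi^*$ is reducible. If $n\ge2$, then $\psi^*$ is monotone, or equivalently reducible, if and only if the family is generated, up to an affine change of $\tau$, by one of these laws.*

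1. *The standard Gaussian $W_1$, with $\psi(\theta)=|\theta|^2/2$.*
2. *The pair $(W_T,T)$, where $T$ is the time at which an independent scalar Brownian motion first reaches $1$. Here $\psi(\theta,s)=-\sqrt{-2s-|\theta|^2}$.*
3. *The point $W_T$, where $T$ is the time at which an independent scalar Brownian motion with unit drift first reaches $\lambda>0$. Here $\psi(\theta)=\lambda-\lambda\sqrt{1-|\theta|^2}$.*

*For any other family with $n\ge2$, condition* (M) *fails within every nonempty open subset of $\mathcal M$.*

The third law is a normal inverse Gaussian distribution (Barndorff-Nielsen, 1997). It provides a cluster model with exponential tails that keeps both order properties.

All three laws have densities on $\mathbb R^n$. Hence no family with $n\ge2$ and a discrete or singular statistic is monotone. This excludes multinomials on three or more words, Ising models with at least two parameters, and Gaussians with unknown mean and covariance.

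## 5. Smoothing

Telgarsky & Dasgupta (2012) keep cluster means away from the boundary by replacing $\tau$ with $(1-\alpha)\tau+\alpha z$ or $\tau+\alpha z$. For the models just excluded, the smoothed means of finite multisets are still dense in an open subset of $\mathcal M$. A violation of (M) survives small perturbations and rescaling of all sizes. By Theorem 4.1, at every smoothing level there are three actual clusters violating (M).

The damage is nevertheless bounded, uniformly over all models.

**Theorem 5.1.** *For every convex $f$ and every input, each merge of AGGLOMERATE costs at least half as much as every earlier merge.*

**Example 5.2** (Smoothed Gaussians)**.** Adding $\alpha I$ to each sample covariance $\Sigma_C$ gives $\phi(C)=\frac{|C|}2\ln\det(I+\Sigma_C/\alpha)$. In units of $\frac12\ln(1/\alpha)$, this tends to $|C|\dim(\mathrm{aff}(C))$ as $\alpha\downarrow0$.

Take any six points in the plane with no three collinear. In the limit, joining two singletons costs $2$, while adding a singleton to a pair costs $4$. So three pairs form first. Two pairs then merge at cost $8-4=4$, and the last merge costs $12-8-2=2$. Every such data set has an inversion for small $\alpha$, and the constant in Theorem 5.1 is sharp. ◇

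## 6. Clustering algorithm

Call any procedure that repeatedly merges a pair of mutual nearest neighbors *reciprocal merging*. Call it *exact* for $f$ if every tree it can produce is also produced by AGGLOMERATE under some tie-breaking.

**Theorem 6.1.** *Reciprocal merging is exact for every $f$ listed in Theorem 3.2. Conversely, if $f$ is differentiable and strictly convex, $n\ge2$, and reciprocal merging is exact, then $f$ is of Ward or spherical type.*

The first statement is the classical consequence of reducibility. In particular, nearest-neighbor chains compute the exact greedy hierarchy for spherical $k$-means in time $\mathcal O(m^2n)$ and space $\mathcal O(mn)$.

## A. The three types are reducible

For the first two types, label a triple so that $\Delta_1=\Delta(u,v)$, $\Delta_2=\Delta(u,w)$ and $\Delta_3=\Delta(v,w)$. Extend $\ell$ and $x\mapsto Ax+b$ to linear maps of $[x]$, and denote the latter by a bar. Both proofs use the classical identity behind Hlawka's inequality,

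$$|\bar u+\bar v+\bar w|^2=|\bar u+\bar v|^2+|\bar u+\bar w|^2+|\bar v+\bar w|^2-|\bar u|^2-|\bar v|^2-|\bar w|^2.\tag{A.1}$$

**Ward type.** Let $a,b,c$ be the values of $\ell$ at $u,v,w$, and $S:=a+b+c$. Since $\ell(u)F(u)=|\bar u|^2$, (A.1) gives

$$SJ=(a+b)\Delta_1+(a+c)\Delta_2+(b+c)\Delta_3\ge S(\Delta_1+\Delta_2).$$

**Spherical type.** Now let $a,b,c$ be the norms of $\bar u,\bar v,\bar w$, and again $S:=a+b+c$. Then (A.1) reads

$$J(2S-J)=\Delta_1(2a+2b-\Delta_1)+\Delta_2(2a+2c-\Delta_2)+\Delta_3(2b+2c-\Delta_3).$$

Since $\Delta_1\le a+b$, and likewise for the other costs, decreasing any $\Delta_i$ toward zero cannot increase the right side. For $t\in[0,1]$, replace the three costs by $(x,y,y):=(t\Delta_1,t\Delta_2,t\Delta_2)$, and put $s:=x+y$. Using $x\le y\le2c$,

$$J(2S-J)\ge s(2S-s)+2c(y-x)-y^2+2xy\ge s(2S-s)+xy.$$

Suppose $J<\Delta_1+\Delta_2$. Since always $J\ge\Delta_2$, it follows that $\Delta_1>0$ and $J>0$. Choosing $t$ so that $s=J$ makes $xy>0$, contradicting the last display.

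**Thin functions.** First suppose $f$ is affine on a segment from the mean of $u$ to a point between the means of $v$ and $w$. Collinear triples are included here, using a segment of length zero. Subtract an affine function supporting $f$ at the midpoint of the segment. Then $F\ge0$, $F(u)=0$, and, after possibly exchanging $v$ and $w$, $F(v+tw)=0$ for some $t\in[0,1]$. The decomposition

$$u+v+w=(v+tw)+(1-t)(u+w)+tu$$

gives $F(u+v+w)\le F(u+w)$, so $D(u;v,w)\le0$.

In the other alternative, move the interior point to the origin and subtract $f(0)$. For clusters with means in the triangle, $F(a,s)=k(s)$, where $k:=f'(0;\cdot)$ is sublinear. The $s$-components satisfy $\alpha s_u+\beta s_v+\gamma s_w=0$ with positive coefficients; label so that $\alpha$ is smallest. Then $\lambda:=\beta/(\beta+\gamma-\alpha)$ and $\mu:=\gamma/(\beta+\gamma-\alpha)$ lie in $(0,1]$, and

$$s_u=\lambda(s_u+s_v)+\mu(s_u+s_w),\qquad s_u+s_v+s_w=(1-\lambda)(s_u+s_v)+(1-\mu)(s_u+s_w).$$

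Applying $k$ and adding gives $D(u;v,w)\le0$. □

## B. Local rigidity

In this appendix $n=2$, the plane is identified with $\mathbb C$, and $\omega:=e^{2\pi i/3}$. For a triangle $x_1,x_2,x_3$ and any function $h$, define

$$\Delta^h_{ij}:=h(x_i)+h(x_j)-2h\Big(\frac{x_i+x_j}2\Big),\qquad Lh:=\sum_jh(x_j)-4\sum_{i<j}h\Big(\frac{x_i+x_j}2\Big)+9h\Big(\frac{x_1+x_2+x_3}3\Big).$$

The seven-point operator $L$ annihilates polynomials of degree at most two. For the triple $[x_1],[x_2],[x_3]$, one has $Lf=2\sum\Delta^f_{ij}-3J$. A monotone $f$ therefore satisfies

$$Lf\le4\big(\max\Delta^f_{ij}-\min\Delta^f_{ij}\big).\tag{B.1}$$

Write $L_\zeta h(z)$ for the value on the equilateral triangle $x_j=z+\zeta\omega^j$. With $\partial$ the complex (Wirtinger) derivative, Taylor expansion of a smooth $h$ gives

$$L_\zeta h(z)=\tfrac32\,\mathrm{Re}\big(\zeta^3\partial^3h(z)\big)+\mathcal O(|\zeta|^4),\tag{B.2}$$

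with no error term for cubics. In particular, $L_\zeta$ annihilates $p_\xi(x):=|x|^2(1+\langle\xi,x\rangle)$.

**Lemma B.1.** *There is an absolute constant $C_0$ such that for each $r\in(0,1/8)$, some $\eta>0$ has the following property. Suppose $f$ is monotone on $B_1$ and $|f-p_\xi|\le\epsilon$ there, where $0<\epsilon\le\eta$ and $|\xi|^2\le\eta\epsilon$. Then*

$$|f-p_{\xi+\xi'}-P|\le C_0r^4\epsilon\quad\text{on }B_{2r}$$

*for some $|\xi'|\le C_0\epsilon$ and some polynomial $P$ of degree at most two with coefficients bounded by $C_0\epsilon$.*

*Proof.* Consider any sequence of $(f,\xi,\epsilon)$ satisfying the hypotheses with $\eta\to0$. It suffices to obtain the conclusion along a subsequence, with an absolute $C_0$.

*Linearization.* Put $g:=f-|x|^2$. Then $|g|\le|\xi|+\epsilon=o(\sqrt\epsilon)$. Bounding subgradients of $f$ by difference quotients with step $\sqrt\epsilon$ shows that each subgradient at $x\in B_{7/8}$ is $2x+\mathcal O(\sqrt\epsilon)$. So $g$ is $\mathcal O(\sqrt\epsilon)$-Lipschitz on $B_{7/8}$.

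Fix $s>0$, and take $x_j=z+\zeta\omega^j$ with $|z|\le1/2$ and $s\le|\zeta|\le1/4$. Move the vertices by $o(\sqrt\epsilon)$ to points $x_j'$ with

$$\tfrac12|x_i'-x_j'|^2=\tfrac32|\zeta|^2-\Delta^g_{ij},$$

where $\Delta^g_{ij}$ refers to the original triangle. The seven values of $g$ change by $o(\epsilon)$. Thus the three $f$-costs of the new triangle agree up to $o(\epsilon)$, and (B.1) gives $L_\zeta g(z)\le o(\epsilon)$. For $h_\epsilon:=(f-p_\xi)/\epsilon$, this says

$$L_\zeta h_\epsilon(z)\le o(1),\quad\text{uniformly for these }z,\zeta.\tag{B.3}$$

*The limit.* Since $|h_\epsilon|\le1$, a subsequence converges weak-$*$ in $L^\infty$ to some $h$. For each $0<|\zeta|\le1/4$, $L_\zeta h\le0$ almost everywhere on $B_{1/2}$. Letting $\zeta\to0$ along rays and applying (B.2) in the sense of distributions gives $\mathrm{Re}(\zeta^3\partial^3h)\le0$ for every unit $\zeta$. Hence $\partial^3h=0$, and $\bar\partial^3h=0$ because $h$ is real. So on $B_{1/2}$, $h$ is a combination of the monomials $x^i\bar x^j$ with $i,j\le2$:

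$$h=P_0+\langle\xi_0,x\rangle|x|^2+c|x|^4,\qquad\deg P_0\le2.$$

Its coefficients are bounded by an absolute constant, since $|h|\le1$.

*Uniform convergence.* Fix a small $s$. Pin one of the seven points at $y\in B_{1/4}$, and average (B.3) over $s\le|\zeta|\le2s$. Each other point has the form $y+c'\zeta$ with $c'\ne0$, so it contributes an average of $h_\epsilon$ over an annulus about $y$. These averages are equicontinuous in $y$, and hence converge uniformly to those of $h$. Also $L_\zeta h=\mathcal O(s^4)$. Pinning the centroid, and then a midpoint, gives

$$9(h_\epsilon-h)(y)\le o(1)+\mathcal O(s^4),\qquad-4(h_\epsilon-h)(y)\le o(1)+\mathcal O(s^4).$$

As $s$ is arbitrary, $h_\epsilon\to h$ uniformly on $B_{1/4}$. Take $P:=\epsilon P_0$ and $\xi':=\epsilon\xi_0$. □

Subscripts on $f$, and later on $\rho$ and $\kappa$, denote partial derivatives.

**Lemma B.2.** *There is an absolute $\eta_0>0$ such that if $f$ is monotone and $|f-|x|^2|\le\eta_0$ on $B_2$, then on $B_1$, $f$ is $C^3$, has positive definite Hessian, and satisfies, for some vector field $\xi$,*

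$$f_{ijk}=\xi_if_{jk}+\xi_jf_{ik}+\xi_kf_{ij}.\tag{B.4}$$

*Proof.* Fix $r<1/8$ with $2(1+C_0^2)r^{1/2}\le1$, and take $\eta$ from Lemma B.1, decreasing it as needed below. Under the hypotheses of that lemma, split $P$ into an affine part $l$ and a quadratic form $P_2$. Choose $S=I+\mathcal O(\epsilon)$ with $|Sx|^2+P_2(Sx)=|x|^2$, and set

$$\tilde f(x):=r^{-2}(f-l)(rSx),\qquad\tilde\xi:=r(\xi+\xi'),\qquad\tilde\epsilon:=r^{3/2}\epsilon.$$

For $\eta$ small, on $B_1$,

$$|\tilde f-p_{\tilde\xi}|\le C_0r^2\epsilon+\mathcal O\big((|\xi|+\epsilon)\epsilon\big)\le\tilde\epsilon,\qquad|\tilde\xi|^2\le2r^2(1+C_0^2)\eta\epsilon\le\eta\tilde\epsilon.$$

So the step can be repeated indefinitely. The successive values of $\epsilon$ sum to $\mathcal O(\eta)$, so the products of the successive matrices $S$ stay within $1/2$ of $I$.

Take $\eta_0:=\eta$, and start at any center $z\in B_1$ with $\xi=0$ and $\epsilon=\eta$, after subtracting the tangent of $|x|^2$ at $z$. Undoing $k$ steps gives a cubic $P^{(k)}$ with

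$$|f(z+y)-P^{(k)}(y)|\le\eta r^{7k/2}\qquad\text{for }|y|<r^k/2.$$

Each $P^{(k)}$ has the form (affine) $+\,Q(y)(1+\text{linear})$, where the quadratic form $Q$ has eigenvalues in $[4/9,4]$. The degree $j$ coefficients of $P^{(k+1)}-P^{(k)}$ are $\mathcal O(r^{k(7/2-j)})$. Thus the cubics converge to one of the same form.

Written as a function of $x=z+y$, the limit $P_z$ satisfies $|f(x)-P_z(x)|=\mathcal O(|x-z|^{7/2})$, uniformly in $z$. Comparing $P_z$ and $P_{z'}$ on a disc of radius $|z-z'|$ about $z'$ shows that their $j$th derivatives at $z'$ differ by $\mathcal O(|z-z'|^{7/2-j})$ for $j\le3$. Hence $f$ is $C^3$ with Taylor polynomials $P_z$, and the form of $P_z$ is (B.4). □

**Definition B.3.** A planar convex function is *flat at $z$* if it can be brought strictly within $\eta_0$ of $|x|^2$ on the closure of $B_2$ by an invertible affine change of variables moving $z$ to $0$, multiplication by a positive constant, and subtraction of an affine function. ◇

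A function is flat wherever it has a second-order expansion with positive definite Hessian.

**Lemma B.4.** *Let $f$ be monotone and flat at $0$, and subtract its tangent there. Then near $0$,*

$$\ell f+\tfrac\kappa2f^2=q,\qquad\text{and}\qquad f=f_0:=\frac{2q}{\ell+\sqrt{\ell^2+2\kappa q}},\tag{B.5}$$

*where $q(x)=\frac12\langle\nabla^2f(0)x,x\rangle$ is positive definite, $\ell$ is affine with $\ell(0)=1$, and $\kappa\ge0$.*

*Proof.* Let $H:=\nabla^2f$. Contracting (B.4) with $H^{-1}$ gives $\nabla\ln\det H=4\xi$. So the $C^1$ function $\rho:=(\det H)^{-1/4}$ satisfies

$$\rho f_{ijk}+\rho_if_{jk}+\rho_jf_{ik}+\rho_kf_{ij}=0.\tag{B.6}$$

For the matrix $G:=\rho^3H$, this implies

$$\partial_1G_{11}=\partial_2G_{22}=\partial_2G_{11}+2\partial_1G_{12}=\partial_1G_{22}+2\partial_2G_{12}=0.$$

Then $\partial_1^2G_{12}=\partial_2^2G_{12}=0$ as distributions, so $G_{12}$, and hence $G$, is polynomial. Since $\det G=\rho^2$, both $\rho$ and $f$ are analytic near $0$.

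Differentiate (B.6) in direction $l$ and antisymmetrize in $k,l$:

$$\rho_{il}f_{jk}+\rho_{jl}f_{ik}=\rho_{ik}f_{jl}+\rho_{jk}f_{il}.$$

In linear coordinates with $H=I$ at a given point, this says $\rho_{12}=0$ and $\rho_{11}=\rho_{22}$. Thus $\nabla^2\rho=\kappa H$ for a scalar function $\kappa$. Symmetry of third derivatives gives $\kappa_kf_{ij}=\kappa_jf_{ik}$, so $\kappa$ is constant.

Therefore $\rho=\ell+\kappa f$ with $\ell$ affine; rescale $\rho$ so that $\ell(0)=1$. By (B.6), all third derivatives of $\ell f+\kappa f^2/2$ vanish, so this function equals its quadratic Taylor polynomial $q$. Since $\ell+\kappa f>0$, solving for $f$ gives (B.5).

Suppose $\kappa<0$. In suitable linear coordinates $(t,y)$ on $\mathbb R^3$, with $[0]=(1,0)$, one has $|\kappa|F=t-\sqrt{t^2-|y|^2}$. For small $r>0$, the three vectors $(\sqrt{1+r^2},r\omega^j)$ have

$$|\kappa|\Delta_1=\sqrt{4+3r^2}-2,\qquad|\kappa|J=3\sqrt{1+r^2}-3.$$

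After rearranging and squaring, $J<2\Delta_1$ becomes $\sqrt{1+r^2}<1+r^2/2$, which is true. This contradicts (M). □

## C. Global rigidity

**Lemma C.1.** *Under the hypotheses of Lemma B.4, $f=f_0$ on all of $\Omega$.*

*Proof.* The natural domain of $f_0$ is the plane if $\kappa>0$, and $\{\ell>0\}$ if $\kappa=0$. There $f_0$ is analytic with positive definite Hessian, and it tends to infinity at any boundary point.

Let $U$ be the interior of $\{f=f_0\}$, and suppose $U\ne\Omega$. Then some open disc in $U$ has a boundary point $z\in\Omega\setminus U$. Since $f$ is bounded near $z$, this point is in the domain of $f_0$. It suffices to show that $f$ is flat at $z$. Indeed, $f$ is then analytic near $z$ and agrees with $f_0$ on an open part of that neighborhood, giving the contradiction $z\in U$.

Change variables affinely, and subtract the same affine function from $f$ and $f_0$, so that $z=0$, $f_0=|x|^2+\mathcal O(|x|^3)$, and $U$ contains an open ellipse tangent to the horizontal axis at $0$ from below. As $r\downarrow0$, the functions $f^{(r)}(x):=r^{-2}f(rx)$ converge to $|x|^2$ uniformly on compact subsets of the open lower half-plane.

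*Upper bound.* Suppose $\limsup f^{(r)}(x)>|x|^2$ for some $x$. Apply continuity along a segment from the lower half-plane to $x$. Along a sequence of $r$, this gives bounded points $x_r$ with $f^{(r)}(x_r)=|x_r|^2+\delta$, for a fixed $\delta>0$. Consider the triangle with vertices

$$x_r,\qquad x_r+\big(\pm R,-\sqrt{3R^2-2\delta}\big).$$

For large fixed $R$, six of its seven points stay in a compact subset of the lower half-plane. Its three costs are all $2R^2+o(1)$, whereas $Lf^{(r)}=\delta+o(1)$. This contradicts (B.1).

By convexity, a subsequence of $f^{(r)}$ now converges locally uniformly to a monotone function $|x|^2+h$, where $h\le0$ everywhere and $h=0$ on the closed lower half-plane. Tangent planes from the lower half-plane give $h(t,y)\ge-y^2$ for $y>0$.

*Lower bound.* Fix $y>0$, and let $M:=\sup_t|h(t,y)|<\infty$. Given $t$ and a large $R$, put $x_\pm:=(t\pm R,y)$, and choose a third vertex $x_0$ below them with

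$$|x_0-x_\pm|^2=4R^2+2h(x_\mp)-4h(t,y).$$

The triangle is nearly equilateral. So $x_0$, its two adjacent midpoints, and the centroid are in the lower half-plane. The three costs are then exactly equal, and (B.1) gives

$$h(x_+)+h(x_-)-4h(t,y)\le0.$$

Thus $|h(t,y)|\le M/2$ for all $t$, so $M=0$. Hence $f^{(r)}\to|x|^2$ locally uniformly along the subsequence, and $f$ is flat at $z$. □

**Lemma C.2.** *Let $f$ be monotone, with $n\ge2$. If its restriction to some plane is flat somewhere, then $f$ is of Ward or spherical type.*

*Proof.* By continuity, flatness persists under small translations of the point and the plane. So assume $f$ has a second-order expansion in $\mathbb R^n$ at the flat point. Move this point to $0$ and subtract the tangent, so that $f\ge0$ and $f=q+o(|x|^2)$ for a positive semidefinite form $q$. By Lemma B.4, $q$ has rank at least two.

Call a plane through $0$ *good* if $q$ is positive definite on it. By Lemma C.1, (B.5) holds on the whole intersection of $\Omega$ with each good plane, with some $\ell=1+\xi$ and $\kappa\ge0$. Each $x$ with $q(x)>0$ lies in a good plane, and

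$$f(tx)=t^2q(x)\Big(1-t\xi(x)+t^2\big(\xi(x)^2-\tfrac\kappa2q(x)\big)+\mathcal O(t^3)\Big).$$

So $\xi(x)$ and $\kappa$ depend only on $x$, not on the plane. Any two such vectors either span a good plane or each span one with a common third vector. Hence $\kappa$ is constant.

The function $\xi$ is homogeneous and linear on good planes. To see that it extends linearly to $\mathbb R^n$, let $E$ be a complement of $\ker q$. Every plane in $E$ is good, so $\xi$ is linear on $E$. For $s\in E\setminus\{0\}$ and $k\in\ker q$, set $\chi_s(k):=\xi(s+k)-\xi(s)$. For independent $s,s'$, the vectors $s+k$ and $s'+k'$ span a good plane, so

$$\chi_{s+s'}(k+k')=\chi_s(k)+\chi_{s'}(k').$$

Setting $k$ or $k'$ to zero shows that $\chi_s$ does not depend on $s$. It is then additive and homogeneous, which gives the linear extension.

By continuity, $\ell f+\kappa f^2/2=q$ on all of $\Omega$, for one affine $\ell$ and one $\kappa\ge0$. If $\kappa=0$, then $\ell>0$ on a dense subset of the open set $\Omega$, hence on all of it, and $f=q/\ell$ is of Ward type. If $\kappa>0$, the two roots have opposite signs wherever $q>0$. Since $f\ge0$, it follows that $f=(\sqrt{\ell^2+2\kappa q}-\ell)/\kappa$, which is of spherical type. □

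## D. Finding a flat point

The first two lemmas concern a monotone $f$ with $n=2$.

**Lemma D.1.** *Let $T\subset\Omega$ be a triangle with $0$ in its interior. Suppose $f\ge0=f(0)$, $f>0$ on the boundary of $T$, $f$ is not identically zero near $0$, and $\partial f(0)$ has empty interior. Then $f$ is flat somewhere.*

*Proof.* When $f(x)>0$, write $\hat x:=[x]/f(x)$, so that $F(\hat x)=1$. Call boundary points $x,y$ of $T$ *opposite* if $0$ lies between them. For such a pair, after possibly exchanging them, $\hat x+t\hat y$ is a multiple of $[0]$ for some $t\in(0,1]$. Thus $F(\hat x+\hat y)\le1-t$, and $\Delta(\hat x,\hat y)>1$.

By compactness, there is $\eta\in(0,1/4)$ such that

$$\Delta(\hat x,\lambda\hat y)>1+\eta\qquad\text{for all }\lambda\in I:=[1-2\eta,1+2\eta]$$

whenever $x,y$ are within $\eta$ of the respective points of an opposite pair. Call these pairs *admissible*, taking $\eta$ small enough that $\hat x,\hat y$ are uniformly bounded.

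Fix an admissible pair, and put $v:=\hat x$ and $w:=\hat y$. Suppose $u\in V$ and $\epsilon>0$ satisfy

$$|F(u+\epsilon v)-F(u)|\le\eta\epsilon,\qquad|F(u+\epsilon\lambda w)-F(u)|\le\eta\epsilon\quad(\lambda\in I).\tag{D.1}$$

Then $\Delta(u,\epsilon v)/\epsilon$ is within $\eta$ of $1$, and $\Delta(u,\epsilon\lambda w)/\epsilon$ is within $\eta$ of $\lambda$. Some $\lambda\in I$ makes these two costs equal, and their common value is below $\Delta(\epsilon v,\epsilon\lambda w)$. By (M),

$$D(u;\epsilon v,\epsilon\lambda w)\le0\qquad\text{for some }\lambda\in I.\tag{D.2}$$

*The subdifferential is a point.* Otherwise $\partial f(0)$ is a segment containing $0$. In suitable orthonormal coordinates, $f(x)=k(x_2)+o(|x|)$, where $k(t)=\max\{\alpha t,\beta t\}$ and $\alpha<\beta$. Take the opposite pair on the horizontal axis, and raise both points by a small $\delta>0$. The last coordinates $s,t$ of $v,w$ are positive and $\mathcal O(\delta)$. For $u:=[(0,-\epsilon s)]$, (D.1) holds once $\delta$, and then $\epsilon$, is small. But uniformly over $\lambda\in I$,

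$$\epsilon^{-1}D(u;\epsilon v,\epsilon\lambda w)\to k(\lambda t)+k(-s)-k(\lambda t-s)=(\beta-\alpha)\min\{s,\lambda t\}>0,$$

contradicting (D.2).

*A differential inequality.* So $\partial f(0)=\{0\}$, and $F$ has arbitrarily small Lipschitz constant near $[0]$. There is thus a relatively compact open neighborhood $N\subset V$ of $[0]$ on which (D.1) holds for all admissible pairs and all small $\epsilon$.

Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of the measure $\partial_v\partial_wF$. As measures on $N$, for each $\lambda\in I$,

$$D(\cdot\,;\epsilon v,\epsilon\lambda w)=\int_0^\epsilon\!\!\int_0^{\epsilon\lambda}\mu(\cdot+sv+tw)\,dt\,ds\ \ge\ \nu_\epsilon,$$

where

$$\nu_\epsilon:=\int_0^\epsilon\!\!\int_0^{\epsilon(1-2\eta)}\mu^+(\cdot+sv+tw)\,dt\,ds-\int_0^\epsilon\!\!\int_0^{\epsilon(1+2\eta)}\mu^-(\cdot+sv+tw)\,dt\,ds.$$

For any $\gamma>0$, the open sets $\{D(\cdot\,;\epsilon v,\epsilon\lambda w)<\gamma\}$, $\lambda\in I$, cover $N$ by (D.2). So $\nu_\epsilon$ is at most $\gamma$ times Lebesgue measure, and therefore $\nu_\epsilon\le0$. Dividing by $\epsilon^2$ and letting $\epsilon\downarrow0$ gives $(1-2\eta)\mu^+\le(1+2\eta)\mu^-$ on $N$. Mutual singularity forces $\mu^+=0$ there. Thus $\partial_{[x]}\partial_{[y]}F\le0$ on $N$ for every admissible pair.

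*A positive definite Hessian.* Let $g$ be a mollification of $f$ at a small scale. Its homogenization averages $F$ over the linear maps $[x]\mapsto[x-\zeta]$ with $\zeta$ small. Its mixed derivative at $[z]$ in directions $[x],[y]$ equals $\langle\nabla^2g(z)(x-z),y-z\rangle$. This quantity is therefore nonpositive for $z$ in a fixed disc $B\subset B_{\eta/4}$ about $0$, and $x,y$ within $\eta/2$ of an opposite pair.

Let $e_1,e_2$ be orthonormal eigenvectors of $\nabla^2g(z)$, with eigenvalues $\sigma_1\ge\sigma_2$, and let $ae_2,-be_2$ be an opposite pair. Taking $x-z=ae_2+\eta e_1/4$ and $y-z=-be_2+\eta e_1/4$ gives $\eta^2\sigma_1/16\le ab\,\sigma_2$. So $\sigma_2\ge c\sigma_1$, with $c>0$ independent of $z$ and of the scale. By the area formula for gradients of convex functions,

$$c\int_B\sigma_1^2\le\int_B\det\nabla^2g=\mathrm{area}(\nabla g(B)).$$

The right side is bounded, because $f$ is locally Lipschitz. Hence the distributional Hessian of $f$ lies in $L^2(B)$, and it too satisfies $\sigma_2\ge c\sigma_1$ almost everywhere. Since $f$ is not affine on $B$, this Hessian is positive definite on a set of positive measure. Alexandrov's theorem supplies a flat point. □

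**Lemma D.2.** *Suppose $f\ge0$ on an open convex set, and let $C$ be its zero set there. That open set cannot contain three boundary points of $C$ whose pairwise midpoints are interior to $C$.*

*Proof.* Near each of the three points, $f$ takes every sufficiently small positive value. Choose three nearby points with $f=\epsilon$ whose midpoints remain in $C$. Their centroid is also in $C$. With unit sizes, all pairwise costs are $2\epsilon$ and $J=3\epsilon$, violating (M). □

**Lemma D.3.** *If $f$ is monotone and not thin, then its restriction to some plane is flat somewhere.*

*Proof.* Let $T$ be a triangle on which both alternatives of thinness fail. Restrict to its plane, and suppose $f$ is nowhere flat. Let $C_\theta$ be the set of minimizers of $f-\langle\theta,\cdot\rangle$ over $T$. The set $\Theta:=\{\theta:C_\theta\subset\mathrm{int}(T)\}$ is open.

*Case 1: $\Theta$ is empty.* Then $f$ equals the convex envelope of its values on the boundary of $T$. Otherwise, some affine function would be at most $f$ on the boundary and exceed it somewhere inside, and its slope would be in $\Theta$. Consequently, for interior $x$ and $\theta\in\partial f(x)$, the point $x$ is a convex combination of points of $C_\theta$ on the boundary of $T$.

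Suppose no $C_\theta$ meets all three sides. Let $K_j$ be the union of the segments on which $f$ is affine and which join the two sides other than side $j$. These three sets are closed, and they cover $\mathrm{int}(T)$ by the previous paragraph. They are disjoint there: if $x$ lay in two of them, then $C_\theta$ would contain both segments for $\theta\in\partial f(x)$, and so would meet all three sides. By connectedness and closedness, some $K_j$ equals $T$. The segment through the midpoint of side $j$ must be that side itself. So $f$ is affine on a side, contrary to the choice of $T$.

Thus some $C_\theta$ meets all three sides. By the choice of $T$, it contains no vertex, and so it has an interior point $o$. Let $c_j\in\mathrm{int}(T)$ be the point where the segment from $o$ to the vertex $x_j$ leaves $C_\theta$. If the midpoint of $c_i,c_j$ were on the boundary of $C_\theta$, a supporting line would contain both points. Then $x_i$ and $x_j$ would lie strictly beyond that line, and their side would miss $C_\theta$. So all three midpoints are interior, contradicting Lemma D.2.

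*Case 2: $\Theta$ is nonempty.* For $\theta\in\Theta$, Lemma D.1 shows that every boundary point of $C_\theta$ has a subdifferential with nonempty interior. Only countably many points have this property, since those interiors are disjoint. Hence $C_\theta$ is a single point, drawn from a countable set. This point depends continuously on $\theta$, so it is a constant $z$ on a component $\Theta_0$ of $\Theta$.

Let $P:=\partial f(z)$. Since $\Theta_0\subset\mathrm{int}(P)\subset\Theta$, it follows that $\Theta_0=\mathrm{int}(P)$, and no boundary point of $P$ is in $\Theta$. For a boundary point $\theta$ of $P$, let $N_\theta$ be the normal cone of $P$ at $\theta$. Then $C_\theta$ contains $z$, lies in $z+N_\theta$, and meets the boundary of $T$.

In fact $C_\theta=T\cap(z+N_\theta)$. This is immediate if $N_\theta$ is a ray. Otherwise $N_\theta$ is a sector of angle less than $\pi$. Approaching $\theta$ along the boundary of $P$ from each side shows that $C_\theta$ contains the points $a,b$ where the two bounding rays of $z+N_\theta$ leave $T$. If equality failed, $C_\theta$ would have a boundary point $c$ interior to $T\cap(z+N_\theta)$. The boundary points $(z+a)/2$, $(z+b)/2$ and $c$ would have midpoints interior to the triangles $zab$, $zac$ and $zbc$, contradicting Lemma D.2.

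The normal cones cover the plane. So $f$ is affine along every segment from $z$ to the boundary of $T$, contrary to the choice of $T$. □

*Proof of Theorem 3.2.* Appendix A shows that 3 implies 2, and 2 implies 1 by definition. Lemmas D.3 and C.2 show that 1 implies 3. □

## E. Remaining proofs

*Proof of Lemma 2.3.* Suppose (M) holds and $u,v$ is a cheapest pair. For any other cluster $w$, $\Delta(u+v,w)=J-\Delta(u,v)\ge\Delta(u,v)$. So the next merge is no cheaper.

Conversely, take a triple violating (M). By homogeneity and continuity, its sizes may be taken to be integers. Its pairwise costs are positive, so $f$ is not affine between any two of its means. Use these means as data, with the sizes as multiplicities. Copies of the same point merge first, at zero cost. The last two merges cost $\Delta_1$ and $J-\Delta_1<\Delta_1$. □

*Proof of Corollary 3.6.* Map each $x$ to the corresponding vertex of the simplex. The function $f$ is finite, convex and lower semicontinuous there, hence continuous (Rockafellar, 1970, Theorem 10.2). Also $\phi=-F$, so the merge cost is that of Definition 2.1. Freedom from inversions for all starting partitions is (M) for integer triples, and reducibility is (R) for integer triples. By homogeneity and continuity, these are equivalent to (M) and (R) on the open simplex.

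Now apply Theorem 3.2, and let $y_x$ and $c_x$ be the values of $Ap+b$ and $\ell$ at the vertices. Boundedness of $f$ forces $y_x=0$ when $c_x=0$. The formulas extend to the closed simplex by continuity. □

*Proof of Theorem 4.1.* The case $n=1$ is thin. Let $n\ge2$, and suppose $f=\psi^*$ is monotone on an open ball in $\mathcal M$. By Corollary 3.5, it is of Ward or spherical type there. Adding an affine function to $f$ corresponds to tilting and rescaling the base measure, which leaves the family unchanged. Together with affine changes of $\tau$, this gives three normal forms.

- Ward type with $\ell$ constant becomes $|x|^2/2$.
- For Ward type with $\ell$ nonconstant, use coordinates $(y,t)$ with $t=\ell$. Up to an affine term, $f=|A'y+b'|^2/t$. Strict convexity requires that $A'$ be injective and $b'$ lie outside its range. Completing the square and rescaling gives $(1+|y|^2)/(2t)$.
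- For spherical type, strict convexity likewise requires that $A$ be injective and $b$ lie outside its range. This gives $\sqrt{\lambda^2+|x|^2}-\lambda$ with $\lambda>0$.

The conjugates of these three functions are the stated functions $\psi$. They are the log Laplace transforms of the stated laws, by conditioning on $T$ and using the first passage formulas

$$\mathbb E e^{-pT}=e^{-\sqrt{2p}}\quad(p\ge0),\qquad\mathbb E e^{-pT}=e^{\lambda-\lambda\sqrt{1+2p}}\quad(p\ge-\tfrac12)$$

in cases 2 and 3 respectively. Since $\psi(\nabla f(x))=\langle x,\nabla f(x)\rangle-f(x)$, the given $\psi$ agrees with one of the three on an open set. A Laplace transform on an open set determines the measure.

Conversely, the three families have the normal forms above as conjugates, and these are reducible by Theorem 3.2. □

*Proof of Theorem 5.1.* Sublinearity gives $2F(u+v+w)\le F(u+v)+F(u+w)+F(v+w)$, or equivalently

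$$2J\ge\Delta(u,v)+\Delta(u,w)+\Delta(v,w).$$

Suppose step $t$ costs less than an earlier cost $h$. Let $s<t$ be the last step before $t$ costing at least $h$. Just before step $s$, every pair costs at least $h$. So each of the steps $s+1,\dots,t$ involves a cluster formed at or after step $s$. By induction there is only one such cluster at any time, namely the most recently formed.

Thus step $t-1$ merges some $u,v$, and step $t$ merges $u+v$ with some $w$, where $v$ and $w$ were both present just before step $s$. Then $\Delta(v,w)\ge h$, and $\Delta(u,w)\ge\Delta(u,v)$ by greediness. Therefore

$$\Delta(u+v,w)=J-\Delta(u,v)\ge\tfrac12\big(\Delta(v,w)+\Delta(u,w)-\Delta(u,v)\big)\ge h/2.\qquad\square$$

*Proof of Theorem 6.1.* The first part is the standard exchange argument. Let $f$ be reducible, and let $u,v$ be mutual nearest neighbors at cost $\delta$. Take any greedy run on the collection in which they are already merged, and consider its initial merges of cost below $\delta$. By (R), throughout these merges every other cluster stays at cost at least $\delta$ from $u$, from $v$, and hence from $u+v$. So these merges are also greedy in the original collection, and merging $u,v$ is greedy immediately after them. The two runs then coincide. Induction on the number of clusters proves exactness.

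For the converse, let $f$ be differentiable, strictly convex, and of neither type. Then some $z\in\Omega$ has violations of (M) in every neighborhood. Otherwise $f$ would be locally of one of the two types, hence analytic by strict convexity. The identity $\ell f+\kappa f^2/2=q$ would then extend over $\Omega$, and the end of the proof of Lemma C.2 would give one of the two types globally.

Take a violating triple $u,v,w$ with sizes $a,b,c$ and means $x_u,x_v,x_w$ near $z$, where $u,v$ is a cheapest pair. By strict convexity, slightly increasing $c$ strictly increases both costs involving $w$. So one may choose $\delta$ with

$$\Delta(u+v,w)<\Delta(u,v)<\delta<\min\{\Delta(u,w),\Delta(v,w)\}.$$

Define the convex function $r_u(\theta):=a(f(x_u)+f^*(\theta)-\langle\theta,x_u\rangle)$, and likewise $r_v$ and $r_w$. For $y\in\Omega$, the cost $\Delta(u,N[y])$ increases to $r_u(\nabla f(y))$ as $N\to\infty$. Hence at $\theta_0:=\nabla f(x_w)$, one has $r_w=0$ and $r_u,r_v>\delta$.

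Since $n\ge2$, some $e\ne0$ has nonnegative inner product with both $a(x_w-x_u)$ and $b(x_w-x_v)$. These are subgradients of $r_u$ and $r_v$ at $\theta_0$. So both functions exceed $\delta$ along the ray from $\theta_0$ in direction $e$.

The closed set $\{r_w\le\delta\}$ consists of the $(\delta/c)$-subgradients of $f$ at $x_w$. Moreover,

$$\delta/c<\Delta(u,w)/c\le f(x_w)-f(x_u)-\langle\nabla f(x_u),x_w-x_u\rangle,$$

which tends to zero as the means approach $z$. This set therefore shrinks to $\nabla f(z)$. The set $\nabla f(\Omega)$ is open, because $\nabla f$ is continuous and injective. So for a triple close enough to $z$, the set $\{r_w\le\delta\}$ is a compact subset of $\nabla f(\Omega)$, where $r_w$ is continuous. The ray thus contains a point $\nabla f(y)$ at which $r_w=\delta$.

Let $t:=N[y]$ with $N$ large. Then $\Delta(u,v)<\Delta(w,t)\le\delta$, and the other four pairwise costs exceed $\delta$. So $w,t$ are mutual nearest neighbors. AGGLOMERATE, however, first merges $u,v$, and then finds a merge cheaper than that of $w,t$. It never forms $w+t$.

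The comparisons between costs are strict, so the four sizes may be taken to be integers. Both procedures can then assemble the four clusters from repeated points at zero cost, and AGGLOMERATE must do so. Hence reciprocal merging is not exact. □
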